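# Maximum Norm Convergence of Circulant Preconditioned Conjugate Gradients for Toeplitz Matrices with Positive Continuous Generating Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A_n$ be the $n$-by-$n$ Toeplitz matrix generated by a positive $2\pi$-periodic continuous function $f$, and let $C_n$ be T. Chan's circulant preconditioner. The preconditioned conjugate gradient method is known to converge superlinearly in the energy norm, uniformly in $n$. We ask what happens to the largest component of the error. Let $E_q$ be the worst factor, over all $n$ and all initial errors, by which $q$ iterations multiply the maximum norm of the error. We prove that $E_q^{1/q}$ tends to $0$, $\rho(f)$ or $\infty$, where $\rho(f)$ is the limiting spectral radius of $I-C_n^{-1}A_n$. The limit is infinite exactly when $f$ is outside the Wiener class. Inside that class we give a necessary and sufficient condition for the value $0$. It holds if the Fourier coefficients satisfy $\sum|k|^\alpha|a_k|<\infty$ for some $\alpha>0$, and it fails if $f$ is not Hölder continuous. When it fails, the worst-case rate is that of the unaccelerated iteration, which may diverge.

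**Abbreviated Title.** Maximum Norm Convergence for Toeplitz Systems

## 1 Introduction.

This paper concerns the accuracy of the individual components when a Toeplitz system $A_nx=b$ is solved by preconditioned conjugate gradients in exact arithmetic. Circulant preconditioning goes back to Strang [13]. We use the circulant $C_n$ of T. Chan [8], which is nearest to $A_n$ in the Frobenius norm.

R. Chan and Strang [4] and R. Chan [3] proved superlinear convergence of circulant preconditioned iterations for positive generating functions in the Wiener class. R. Chan and Yeung [5] showed that for $C_n$, positivity and continuity suffice. They illustrated this with the Hardy–Littlewood series, which is not in the Wiener class. Rates for Lipschitz functions were obtained in [6], and functions with jumps or zeros were treated in [14] and [7].

These convergence estimates are in Euclidean or energy norms. Passing to the maximum norm costs a factor $\sqrt n$, so the theorem in [5] gives $o(\log n)$ iterations for a fixed accuracy instead of a bounded number. One might expect no real loss in the Wiener class, where Baxter's inequality [2] bounds the maximum norm condition number of $A_n$. Polynomial iterations in Banach spaces are studied by Nevanlinna [10], and Kelley and Xue [9] strengthen the norm in which GMRES converges for integral equations by smoothing the iterates. We know of no maximum norm analysis of the circulant preconditioned method itself.

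Our main result is that every positive continuous $f$ falls into one of three cases for the worst maximum norm error.

1. The convergence is superlinear, uniformly in $n$.
2. The convergence factor equals $\rho(f)=\lim\rho(I-C_n^{-1}A_n)$, the factor of the stationary iteration $x_{q+1}=x_q+C_n^{-1}(b-A_nx_q)$. It can exceed one.
3. For each $q\ge1$, the error after $q$ steps can be an arbitrarily large multiple of the initial error.

The third case occurs exactly outside the Wiener class, so it contains every function gained by the extension in [5]. The first two are separated by a mapping property of one infinite matrix. In the second case the method spends all its Ritz values on the cluster at one, which carries almost all the energy, and ignores the outlying eigenvalues.

In §2 we find the limit of $I-C_n^{-1}A_n$. The Wiener class is treated in §3 and its complement in §4. In §5 we give explicit criteria and examples, and show that the bound $o(\log n)$ cannot be improved even in the Wiener class.

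## 2 The Limit of $I-C_n^{-1}A_n$.

Throughout, $f$ is positive, continuous and $2\pi$-periodic, with Fourier coefficients $a_k=a_k(f)$, and $\kappa=f_{\max}/f_{\min}$. The Wiener class $W$ has the norm $\|g\|_W=\sum|a_k(g)|$. We call $f$ Hölder continuous if $f\in\operatorname{Lip}\alpha$ for some $\alpha>0$. The Fejér means are
$$\sigma_nf=\sum_{|k|<n}(1-|k|/n)a_ke^{ik\theta}.$$
The classical theorems of Fejér, Jackson, Bernstein and Wiener used below are in Zygmund [15]. Constants $c$ do not depend on $n$, on the iteration number, or on the vectors involved.

Let $A_n(g)=(a_{j-k}(g))_{j,k=0}^{n-1}$. For $g\in W$, let $Z_n(g)$ be the circulant with entries $\sum_m a_{j-k+mn}(g)$. Its eigenvalues are the numbers $g(2\pi j/n)$, and $Z_n(gh)=Z_n(g)Z_n(h)$. T. Chan's preconditioner is $C_n(f)=Z_n(\sigma_nf)$. We drop the argument $f$ and put
$$K_n=I-C_n^{-1}A_n .$$
The spectra of $A_n$ and $C_n$ lie in $[f_{\min},f_{\max}]$, see [5, §2]. Hence $\|x\|_A=(x^*A_nx)^{1/2}$ is uniformly equivalent to $\|x\|_2$. The matrix $K_n$ is self-adjoint for the inner products given by $A_n$ and by $C_n$, and its spectrum lies in $T=[1-\kappa,1-1/\kappa]$.

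We recall two facts about the method, see Saad [12]. First, the error $e_q$ minimizes $\|P(K_n)e_0\|_A$ over polynomials of degree at most $q$ with $P(1)=1$. In particular $e_n=0$. Second, if $e_{q-1}\ne0$, then
$$e_q=P(K_n)e_0,\qquad P(t)=\prod_{i=1}^q\frac{t-t_i}{1-t_i},\qquad t_i\in T. \tag{1}$$
The Ritz values $t_i$ are the eigenvalues of a $C_n$-orthogonal compression of $K_n$. Let $\mathcal P_q$ be the compact set of all polynomials of the form in (1). They have degree exactly $q$ and are bounded by $\kappa^{2q}$ on $T$. We shall study
$$E_q=\sup_n\ \sup_{e_0\ne0}\frac{\|e_q\|_\infty}{\|e_0\|_\infty}.$$

The first lemma is the result of R. Chan and Yeung [5, §3].

**Lemma 1** *For every $\epsilon>0$ there are $M$, $N$ and $c(\epsilon)$ such that for $n>N$ at most $M$ eigenvalues of $K_n$ exceed $\epsilon$ in modulus, and $\|e_q\|_A\le c(\epsilon)\epsilon^q\|e_0\|_A$ for all $n$ and $q$.*

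To let $n$ tend to infinity, we relabel the indices modulo $n$ so that they fill
$$I_n=\{-\lfloor n/2\rfloor,\dots,\lceil n/2\rceil-1\}.$$
The two ends of a vector now meet at the origin. Vectors and matrices are extended by zero to $\mathbb Z$.

Let $L(g)=(a_{j-k}(g))_{j,k\in\mathbb Z}$, and let $J$ be diagonal with entries $1$ for $j\ge0$ and $-1$ for $j<0$. Define
$$\Gamma(g)=\tfrac12\bigl(L(g)-JL(g)J\bigr),\qquad K=L(1/f)\,\Gamma(f).$$
Thus $\Gamma(g)$ consists of the two Hankel blocks of $L(g)$ in which exactly one index is negative. The corresponding limiting eigenvalue problem is due to R. Chan and Strang [4]. We need convergence in two operator norms.

**Lemma 2** *(a) $\|K_n-K\|_2\to0$.*

*(b) If $f\in\operatorname{Lip}\alpha$ with $0<\alpha<1$, then $\|K_n-K\|_2\le cn^{-\alpha}$.*

*(c) If $f\in W$, then $\|K_n-K\|_\infty\to0$.*

**Proof:** Let $p$ and $r$ be trigonometric polynomials of degree at most $M=\lfloor n/4\rfloor$. After relabelling, $Z_n(p)-A_n(p)=\Gamma(p)$. The nonzero rows of $L(r)\Gamma(p)$ have indices in $[-2M,2M-1]\subset I_n$, so there is no wrap-around and
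$$Z_n(r)\bigl(Z_n(p)-A_n(p)\bigr)=L(r)\Gamma(p).$$
Compare the right side with $K$, and the left side with
$$K_n=Z_n(1/\sigma_nf)\bigl(Z_n(\sigma_nf)-A_n(f)\bigr).$$
Each of $Z_n(g)$, $A_n(g)$, $L(g)$ and $\Gamma(g)$ has $\ell^2$-norm at most $\|g\|_\infty$ and $\ell^\infty$-norm at most $\|g\|_W$. It is therefore enough to estimate
$$f-p,\qquad 1/f-r,\qquad f-\sigma_nf,\qquad 1/f-1/\sigma_nf .$$
For suitable $p$ and $r$, all four tend to zero uniformly. In case (b) they are $O(n^{-\alpha})$, by Jackson's theorem and Bernstein's estimate for Fejér means. In case (c) they tend to zero in $W$, since $1/f\in W$ by Wiener's lemma and inversion is continuous in $W$. □

In particular $K$ is compact on $\ell^2$, and also on $\ell^\infty$ if $f\in W$. Write $L=L(f)$ and
$$G=I-2K=L^{-1}JLJ.$$
Both $G$ and $K$ are self-adjoint for the norm $\|x\|_L=(x^*Lx)^{1/2}$, and $G$ is positive. Let $\rho(f)$ be the spectral radius of $K$ on $\ell^2$.

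**Lemma 3** *(a) The spectral radius $\rho(K_n)$ tends to $\rho(f)$, and*
$$\frac{|a_k|}{a_0-|a_k|}\le\rho(f)\le\frac{\kappa-1}2\qquad(k\ge1). \tag{2}$$

*(b) Let $f\in W$. If $t\neq0$, $x\in\ell^\infty$ and $(K-t)x\in\ell^2$, then $x\in\ell^2$. Hence $K$ has the same spectrum on $\ell^\infty$ as on $\ell^2$.*

**Proof:** (a) We have $\rho(K_n)\le\|K_n^m\|_2^{1/m}\le\kappa^{1/(2m)}\rho(K_n)$. Letting first $n$ and then $m$ tend to infinity gives the limit. Since $JGJ=G^{-1}$, the spectrum of $G$ is invariant under inversion. Therefore
$$1+2\rho(f)=\sup_{x\ne0}\frac{x^*JLJx}{x^*Lx}.$$
This quotient is at most $\kappa$. For a suitable $x$ supported on $\{0,-k\}$ it equals $(a_0+|a_k|)/(a_0-|a_k|)$. This proves (2).

(b) Choose $N$ so that $K-K_N$ has norm less than $|t|$ on both spaces. Then $(K-K_N-t)x\in\ell^2$, and the Neumann series for $(K-K_N-t)^{-1}$ converges in both norms. So $x\in\ell^2$. The last assertion follows because the nonzero spectrum of a compact operator consists of eigenvalues. □

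## 3 The Error for $f$ in the Wiener Class.

We first show that the rate is never worse than that of the stationary iteration.

**Theorem 1** *Let $f\in W$. For every $\epsilon>0$ there is $c(\epsilon)$ such that $E_q\le c(\epsilon)(\rho(f)+\epsilon)^q$ for all $q$.*

**Proof:** Write $\rho=\rho(f)$ and fix $\eta\in(0,1)$. By Lemma 3(b),
$$|x|=\sup_{k\ge0}(\rho+\eta)^{-k}\|K^kx\|_\infty$$
is an equivalent norm on $\ell^\infty$, in which $|K|\le\rho+\eta$. By Lemmas 1 and 2(c) there are $M,N$ such that for $n>N$ we have $|K_n|\le\rho+2\eta$, and at most $M$ eigenvalues of $K_n$ lie outside $[-\eta,\eta]$.

By Cauchy interlacing, at most $M$ Ritz values lie outside that interval. The corresponding factors in (1) have bounded norms, and each other factor has norm at most $(\rho+3\eta)/(1-\eta)$. For small $\eta$ this proves the bound when $n>N$. The orders $n\le N$ affect only the constant, because $e_N=0$ for them and each $\mathcal P_q$ is compact. □

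Whether this bound is attained depends on the following condition:
$$K^m\ell^\infty\subset\ell^2\quad\text{for some }m\ge1. \tag{3}$$

**Theorem 2** *Let $f\in W$ satisfy (3). Then $f\in\operatorname{Lip}\frac1{2m}$, and for every $\epsilon>0$ there is $c(\epsilon)$ such that $E_q\le c(\epsilon)\epsilon^q$ for all $q$.*

**Proof:** By the closed graph theorem, $\|K^mx\|_2\le c\|x\|_\infty$. For $x\in\ell^2$, the spectral theorem and Hölder's inequality give
$$\|Kx\|_L\le\|K^mx\|_L^{1/m}\|x\|_L^{1-1/m}\le c\|x\|_\infty^{1/m}\|x\|_2^{1-1/m}.$$
Take $x_j=(2N)^{-1/2}e^{-ij\theta}$ for $-N\le j<N$, and $x_j=0$ otherwise. Then
$$x^*LKx=x^*\Gamma(f)x=\sigma_{2N}f(\theta)-\sigma_Nf(\theta).$$
Hence $\|\sigma_{2N}f-\sigma_Nf\|_\infty\le cN^{-1/(2m)}$. Summing over $N,2N,4N,\dots$ gives a bound of the same order for $f-\sigma_Nf$. By Bernstein's inverse theorem, $f\in\operatorname{Lip}\frac1{2m}$.

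Put $D_n=K_n^m-K^m$. By Lemma 2, $\|D_n\|_2\le cn^{-1/(2m)}$ and $\|D_n\|_\infty\le c$. We have the telescoping identity
$$K_n^{m^2}=D_n^m+\sum_{i=0}^{m-1}K_n^{m(m-1-i)}K^mD_n^i .$$
Let $x$ be supported on $I_n$. Then $\|D_n^mx\|_2\le cn^{-1/2}\|x\|_2\le c\|x\|_\infty$. In each term of the sum, the right factor is bounded on $\ell^\infty$, the middle one maps $\ell^\infty$ into $\ell^2$, and the left one is bounded on $\ell^2$. Thus
$$\|K_n^{m^2}x\|_2\le c\|x\|_\infty .$$
Apply Lemma 1 with initial error $K_n^{m^2}e_0$, and use the minimizing property of $e_{q+m^2}$. We obtain
$$\|e_{q+m^2}\|_\infty\le\|e_{q+m^2}\|_2\le c(\epsilon)\epsilon^q\|e_0\|_\infty .$$
Theorem 1 covers the first $m^2$ steps. □

For the converse, we show that no Ritz value can leave the cluster while the energy of the error is large compared with $\|e_0\|_\infty$.

**Lemma 4** *Let $f\in W$, $\beta>0$ and $\eta=\beta/(2\kappa+1)$. Let $\Phi_n$ be the spectral projection of $K_n$ for the eigenvalues outside $[-\eta,\eta]$. There is a constant $c$ such that for all large $n$:*

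*(a) $\|\Phi_nx\|_A\le c\|x\|_\infty$ for all $x\in\mathbb C^n$;*

*(b) if a Ritz value in (1) has modulus at least $\beta$, then $\|e_q\|_A\le 2c\,\kappa^{2q}\|e_0\|_\infty$.*

**Proof:** (a) Choose $N$ with $\|K_n-K_N\|_\infty\le\eta/2$ for $n\ge N$. Let $\phi_n$ be the best constant in (a). Since $\Phi_n$ is $A_n$-orthogonal,
$$\eta\|\Phi_nx\|_A\le\|\Phi_nK_nx\|_A\le\|\Phi_n(K_n-K_N)x\|_A+\|K_Nx\|_A\le(\tfrac12\eta\phi_n+c')\|x\|_\infty ,$$
where $c'$ depends only on $f$ and $N$. Hence $\phi_n\le2c'/\eta$.

(b) Let $\tilde P\in\mathcal P_q$ be obtained from $P$ by moving that Ritz value to zero. On $[-\eta,\eta]$,
$$|\tilde P|\le\frac{\kappa\eta}{\beta-\eta}|P|=\tfrac12|P|.$$
By minimality,
$$\|e_q\|_A\le\|\tilde P(K_n)e_0\|_A\le\tfrac12\|e_q\|_A+\kappa^{2q}\|\Phi_ne_0\|_A .$$
Now use (a). □

The next theorem says that when (3) fails, the method degenerates into the stationary iteration as $n$ grows.

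**Theorem 3** *Let $f\in W$ and $q\ge1$. Suppose that $e\in\ell^\infty$ and $K^qe\notin\ell^2$, and let $e_0$ be the restriction of $e$ to $I_n$. Then*
$$\lim_{n\to\infty}\|e_q-K^qe\|_\infty=0 .$$
*Consequently, if (3) fails, then $E_q\ge\|K^q\|_\infty\ge\rho(f)^q$ for all $q\ge1$.*

**Proof:** We claim that $\min_{P\in\mathcal P_q}\|P(K_n)e_0\|_2\to\infty$. Otherwise, along a subsequence, the minima are bounded and the minimizers converge to some $P\in\mathcal P_q$. By Lemma 2(c) the minimizing vectors converge componentwise to $P(K)e$, so $P(K)e\in\ell^2$. Lemma 3(b) removes the nonzero roots of $P$ one at a time. It leaves $K^ke\in\ell^2$ for some $k\le q$, which is a contradiction.

Thus for large $n$ the iteration has not terminated, (1) holds, and $\|e_q\|_A\to\infty$. By Lemma 4(b), all $q$ Ritz values tend to zero. So the polynomial in (1) tends to $t^q$. Since $K_n^ie_0=K_n^ie\to K^ie$ in $\ell^\infty$ for $i\ge1$, the first assertion follows.

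If (3) fails, then $\{e\in\ell^\infty:K^qe\in\ell^2\}$ is a proper subspace. Its complement is dense, and on that complement $\|K^qe\|_\infty\le E_q\|e\|_\infty$. □

## 4 The Error for $f$ outside the Wiener Class.

If $f\notin W$, the rows of $\Gamma(f)$ are not summable. We must show that this defect survives in polynomials in $K$, even when the polynomial depends on the initial error. Let $\delta_j$ denote the unit vectors, and write $\delta=\delta_0$.

The following lemma rules out cancellation. Its proof adapts a device from the theory of Schmidt pairs of Adamjan, Arov and Krein [1]: a function that lies in the Hardy space $H^1$ together with its complex conjugate is constant.

**Lemma 5** *If $f\notin W$, then the vectors $G^i\delta$ and $G^iL^{-1}\delta$, $i\ge0$, are linearly independent.*

**Proof:** Suppose that $Q_1(G)\delta+Q_2(G)L^{-1}\delta=0$, where the polynomials $Q_1,Q_2$ are not both zero. Dividing $Q_1(\lambda)-Q_1(G)$ and $Q_2(\lambda)-Q_2(G)$ by $\lambda-G$, we get a polynomial $x(\lambda)$ with coefficients in $\ell^2$ such that
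$$(\lambda-G)x(\lambda)=Q_1(\lambda)\delta+Q_2(\lambda)L^{-1}\delta . \tag{4}$$

Identify sequences with Fourier series, so that $L$ is multiplication by $f$. Write $x=x_++x_-$ for the parts with $j\ge0$ and $j<0$. Multiplying (4) by $L$ shows that

- $f\bigl((\lambda+1)x_++(\lambda-1)x_--Q_1\bigr)$ has no negative frequencies;
- $f\bigl((\lambda-1)x_++(\lambda+1)x_--Q_1\bigr)$ has no positive frequencies.

For real $\lambda\ne-1$, put $s=(1-\lambda)/(1+\lambda)$, $y=2\lambda x_+-Q_1$ and $\bar z=2\lambda x_--Q_1$. Then
$$y,\ z\in H^2,\qquad f(y-s\bar z)\in H^2,\qquad f(z-s\bar y)\in H^2. \tag{5}$$
If $y$ and $z$ vanished identically, so would $Q_1$, $x$ and $Q_2$. After multiplying by a power of $1+s$, we therefore have a nonzero solution of (5) that is a polynomial in $s$. By continuity it solves (5) for all real $s$.

If $(y(s),z(s))$ is a solution, so are $(z(s),y(s))$ and $(y(-s),-z(-s))$. By taking a sum or a difference, we may assume that one component is even and the other odd. After dividing by a power of $s$, and exchanging the components if necessary, we have
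$$y(0)\ne0,\qquad z(0)=0. \tag{6}$$

For two solutions $(y,z)$ and $(y',z')$ of (5) with the same real $s\neq0$,
$$sf\,(y\bar y'-\bar zz')=f(y-s\bar z)\,z'-y\,f(z'-s\bar y')\in H^1 .$$
Exchanging the two solutions shows that the complex conjugate is also in $H^1$. So $f(y\bar y'-\bar zz')$ is constant in $\theta$. In particular, our polynomial solution satisfies
$$f\,(|y(s)|^2-|z(s)|^2)=w(s)\qquad(s\ne0).$$
Averaging over $\theta$ shows that $w$ is a polynomial, and $w(0)>0$ by (6).

Now let $Gx'=\lambda x'$ with $x'\ne0$ and $\lambda\ne1$. The computation leading to (5) shows that $(y',z')=(x'_+,\overline{x'_-})$ is a solution for the corresponding $s\ne0$. Pairing it with $(y,z)$ and with $(z,y)$ gives constants $c_1,c_2$ with
$$f(y\bar y'-\bar zz')=c_1,\qquad f(z\bar y'-\bar yz')=c_2 .$$
Solving these equations, we get
$$w\bar y'=c_1\bar y-c_2\bar z,\qquad wz'=c_1z-c_2y .$$
Unless $s$ is one of the finitely many zeros of $w$, the eigenvector $x'$ lies in the span of the coefficients of $y(s),z(s)$ and their conjugates. This is a fixed finite dimensional space.

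Hence $K$ has finitely many nonzero eigenvalues. Being compact and self-adjoint for $\|\cdot\|_L$, it has finite rank, and so has $\Gamma(f)=LK$. By Kronecker's theorem on Hankel matrices of finite rank [11, Chapter 1], $f$ is rational in $e^{i\theta}$. Since $f$ is continuous, it lies in $W$, a contradiction. □

If $\xi$ is a linear functional on row vectors in $\ell^2$, not necessarily continuous, we write $X\xi$ for the sequence obtained by applying $\xi$ to each row of the matrix $X$.

**Lemma 6** *Let $f\notin W$ and $Q\ge1$. There are a linear functional $\xi$ vanishing on $\ell^1$ and an integer $0\le m<Q$ such that $P(G)\xi=0$ whenever $\deg P\le m$, and $P(G)\xi\ne0$ whenever $m<\deg P\le Q$.*

**Proof:** Let $(Sx)_j=x_{j-1}$ and $G_1=SGS^{-1}$. Since $S$ commutes with $L$ and $SJS^{-1}=J-2\delta\delta^*$, we have $G_1-G=u_1v_1+u_2v_2$, where
$$u_1=-2G\delta,\quad v_1=\delta^*,\qquad u_2=-2L^{-1}\delta,\quad v_2=\delta^*LJ-2a_0\delta^* .$$
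Therefore
$$G_1^k-G^k=\sum_{\nu=1}^2\ \sum_{i+l=k-1}(G^iu_\nu)(v_\nu G_1^l). \tag{7}$$

Let $\mathcal M$ be the smallest linear space of rows that is invariant under right multiplication by $S^{\pm1}$ and contains $\ell^1$ and the rows
$$v_1G_1^l\quad(0\le l\le Q),\qquad v_2G_1^l\quad(0\le l<Q). \tag{8}$$
Row $0$ of $G_1^k$ is $v_1G_1^k$, and row $j$ of $G_1^k$ is row $j-1$ of $G^k$ times $S^{-1}$. By (7) and induction on $j$ in both directions, $\mathcal M$ contains all rows of $G^k$ and $G_1^k$ for $k\le Q$.

Since $v_2\notin\ell^1$, the quotient $\mathcal M/\ell^1$ is a nonzero finitely generated module over the Laurent polynomials. It therefore has a simple quotient, and simple modules over this ring are one-dimensional. This gives a nonzero functional $\xi$ on $\mathcal M$ and a number $\zeta\ne0$ such that $\xi$ vanishes on $\ell^1$ and $\xi(yS^{-1})=\zeta\xi(y)$. Extend $\xi$ linearly to $\ell^2$. Then
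$$G_1^k\xi=\zeta S(G^k\xi)\qquad(k\le Q). \tag{9}$$

Suppose that $P(G)\xi=0$, where $P(t)=\sum p_kt^k$ has degree $q$ with $1\le q\le Q$. By (9), also $P(G_1)\xi=0$. By (7) and Lemma 5,
$$\sum_{l}p_{i+l+1}\,\xi(v_\nu G_1^l)=0\qquad(0\le i<q,\ \nu=1,2).$$
This system is triangular with diagonal $p_q$, so $\xi(v_\nu G_1^l)=0$ for $l<q$.

For $k\le q$, equations (7) and (9) now give $G^k\xi=\zeta S(G^k\xi)$, and entry $0$ of this sequence is $\xi(v_1G_1^k)$. Thus $G^k\xi=0$ for $k<q$. From $P(G)\xi=0$ we then get $G^q\xi=0$ and $\xi(v_1G_1^q)=0$.

If $q=Q$, then $\xi$ vanishes on all the rows (8), and hence on $\mathcal M$, which is false. So we may take for $m$ the largest $q$ that occurs, or $m=0$ if there is none. □

**Theorem 4** *Let $f\notin W$. For every $Q\ge1$ and $R>0$, and for all sufficiently large $n$, there is an initial error $e_0\neq0$ such that*
$$\|e_q\|_\infty\ge R\,\|e_0\|_\infty\qquad(1\le q\le Q).$$
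*In particular $E_q=\infty$ for every $q\ge1$.*

**Proof:** We first find a functional $\psi$ vanishing on $\ell^1$ and a finite set $F\subset\mathbb Z$ such that
$$\max_{j\in F}|(P(K)\psi)_j|\ge1\qquad\text{for all }P\in\mathcal P_1\cup\dots\cup\mathcal P_Q. \tag{10}$$
We use induction on $Q$, the case $Q=0$ being vacuous. Take $\xi$ and $m$ from Lemma 6, which applies equally to polynomials in $K=(I-G)/2$. Let $\psi'$ and $F'$ satisfy (10) with $m$ in place of $Q$. By compactness, there is a finite $F\supset F'$ such that $\max_{j\in F}|(P(K)\xi)_j|$ has a positive lower bound on $\mathcal P_{m+1}\cup\dots\cup\mathcal P_Q$. For degrees up to $m$ we have $P(K)\xi=0$. Hence $\psi=\psi'+\mu\xi$ satisfies (10) for large $\mu$.

Next we replace $\psi$ by a vector. Let $Y$ be the finite dimensional span of the rows $\delta_j^*K^k$ with $j\in F$ and $0\le k\le Q$. Let $D$ be the convex set of functionals $y\mapsto yx$ on $Y$, where $x$ is finitely supported and $\|x\|_\infty\le1/(2R)$. If $\psi|_Y\notin D$, separation in finite dimensions gives a nonzero $y\in Y$ with
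$$\operatorname{Re}\psi(y)\ge\sup_x\operatorname{Re}(yx)=\|y\|_1/(2R).$$
Then $y\in\ell^1$, so $\psi(y)=0$ and $y=0$, a contradiction. Thus some such $x$ represents $\psi$ on $Y$.

By (10) and Lemma 2(a), $\|P(K_n)x\|_\infty\ge1/2$ for all $P\in\mathcal P_1\cup\dots\cup\mathcal P_Q$ once $n$ is large. Take $e_0=x$ and apply (1) for $q=1,\dots,Q$ in turn. □

We now collect the results. For $0<\tau<1$, let $q_n(\tau)$ be the largest number of iterations that an initial error in $\mathbb C^n$ needs before $\|e_q\|_\infty\le\tau\|e_0\|_\infty$ first holds.

**Corollary 1** *For every positive continuous $f$,*
$$r(f):=\lim_{q\to\infty}E_q^{1/q}=\begin{cases}0&\text{if }f\in W\text{ and (3) holds},\\ \rho(f)>0&\text{if }f\in W\text{ and (3) fails},\\ \infty&\text{if }f\notin W.\end{cases}$$
*For each $\tau\in(0,1)$, the count $q_n(\tau)$ is bounded in $n$ if $r(f)<1$, and tends to infinity if $r(f)\ge1$. In particular it is bounded if $f\in W$ and $f_{\max}<3f_{\min}$.*

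**Proof:** The formula follows from Theorems 1–4. If (3) fails, then $f$ is not constant, so $\rho(f)>0$ by (2).

The statement on $q_n(\tau)$ remains to be proved only in the middle case with $\rho(f)\ge1$. Fix $Q$. Let $x\in\ell^2$ be an eigenvector of $K$ whose eigenvalue has modulus $\rho(f)$. Take $e=x+y$, where $K^Qy\notin\ell^2$ and $\|y\|_\infty$ is small. For $1\le q\le Q$ we then have $K^qe\notin\ell^2$ and $\|K^qe\|_\infty>\tau\|e\|_\infty$. By Theorem 3, $q_n(\tau)>Q$ for large $n$. The last assertion follows from (2). □

The loss in the middle case comes from the way conjugate gradients choose their polynomials. Fixed polynomials work throughout $W$, as one expects from the Banach space theory in [10].

**Corollary 2** *If $f\in W$, then for every $\epsilon>0$ there is a polynomial $P$ of some degree $d\ge1$, with $P(1)=1$, such that $\|P(K_n)\|_\infty\le\epsilon^d$ for all large $n$. If $f\notin W$, then $\|P(K_n)\|_\infty\to\infty$ for every nonconstant polynomial $P$.*

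**Proof:** Let $f\in W$. Choose $P_0$ with $P_0(1)=1$ that vanishes at the eigenvalues of $K$ of modulus above $\epsilon/2$. Put $P_1(t)=t^kP_0(t)$. For large $k$, Lemma 3(b) shows that $P_1(K)$ has spectral radius less than $\epsilon^{\deg P_1}$ on $\ell^\infty$. Take for $P$ a high power of $P_1$ and use Lemma 2(c).

If $f\notin W$, Lemma 6 with $Q=\deg P$ shows that some row of $P(K)$ is not in $\ell^1$. Now use Lemma 2(a) and Fatou's lemma. □

## 5 Criteria and Examples.

Condition (3) can often be decided from the coefficients of $f$ or from its modulus of continuity $\omega$.

**Corollary 3** *Let $f$ be positive and continuous.*

*(a) If $\sum|k|^\alpha|a_k|<\infty$ for some $\alpha>0$, then $r(f)=0$.*

*(b) If $\sum_k2^{k/2}\omega(f;2^{-k})<\infty$, in particular if $f\in\operatorname{Lip}\alpha$ with $\alpha>1/2$, then $r(f)=0$.*

*(c) If $f\in W$ is not Hölder continuous, then $r(f)=\rho(f)$.*

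*(d) Suppose that $f$ has bounded variation, or that the $a_k$ with $k\neq0$ are all nonnegative or all nonpositive. Then $r(f)=0$ if and only if $f$ is Hölder continuous.*

**Proof:** (a) The matrix $\Gamma(e^{ik\theta})$ has $|k|$ entries equal to one, in distinct rows and columns, and no other nonzero entries. By Hölder's inequality, its norm from $\ell^{2m/j}$ to $\ell^{2m/(j+1)}$ is at most $|k|^{1/(2m)}$ for $0\le j<m$, where $2m/0=\infty$. Since $L(1/f)$ is bounded on every $\ell^p$, (3) holds once $m\ge1/(2\alpha)$.

(b) If $p$ has degree $M$, then $\Gamma(p)$ has at most $2M$ nonzero columns. Hence
$$\|\Gamma(p)x\|_2\le\sqrt{2M}\,\|p\|_\infty\|x\|_\infty .$$
By Jackson's theorem, $f$ is a constant plus $\sum p_k$, where $\deg p_k\le2^k$ and $\|p_k\|_\infty\le c\,\omega(f;2^{-k})$. So $\|\Gamma(f)x\|_2\le c\|x\|_\infty$ for finitely supported $x$. The rows of $\Gamma(f)$ are therefore summable, which is Bernstein's theorem that $f\in W$. By Fatou's lemma the inequality extends to $\ell^\infty$, and (3) holds with $m=1$.

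(c) By Theorem 2, condition (3) fails.

(d) Necessity follows from Corollary 1 and Theorem 2. Conversely, let $f\in\operatorname{Lip}\alpha$ with $\alpha<1$. For coefficients of one sign,
$$\sum_{|k|\ge N}|a_k|\le|f(0)-\sigma_Nf(0)|=O(N^{-\alpha}).$$
For bounded variation we use Zygmund's argument. We have $\int|f(\theta+h)-f(\theta)|^2d\theta=O(h^{1+\alpha})$. Parseval's identity with $h=\pi/(2N)$ and the Cauchy–Schwarz inequality then give $\sum_{N\le|k|<2N}|a_k|=O(N^{-\alpha/2})$. In both cases (a) applies. □

**Example 1.** The experiments in [5] use the Hardy–Littlewood function
$$f(\theta)=a_0+2\sum_{k\ge1}\frac{\cos(k\log k+k\theta)}k .$$
It is in $\operatorname{Lip}\frac12$ [15, Chapter V, §4] but not in $W$. For every $a_0$ that makes $f$ positive, Theorem 4 gives $E_q=\infty$ for all $q\ge1$, and $q_n(\tau)\to\infty$. Thus the exponent $1/2$ in (b) is sharp.

**Example 2.** Let $f_*=7+8\cos\theta+2\cos2\theta=1+|1+e^{i\theta}|^4$, and let
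$$f=f_*+\sum_{k\ge2}k^{-2}\cos2^k\theta .$$
This function is positive and in $W$. It is not Hölder continuous, because $a_j$ is not $O(j^{-\alpha})$ for any $\alpha>0$. Since $a_0=7$ and $a_1=4$, Theorem 3 and (2) give $E_q\ge(4/3)^q$. The worst maximum norm error grows exponentially, although the energy norm error decreases superlinearly.

**Example 3.** There is a positive $f\in W$ that belongs to $\operatorname{Lip}\alpha$ for every $\alpha<1/2$ and violates (3). So Hölder continuity cannot replace (3) in general.

Put $\epsilon_k=2^{-k^2}$ and
$$f=2+\sum_{k\ge1}\epsilon_kg_k,\qquad g_k=\frac1{N_k}\sum_{j=1}^{N_k}\pm\cos(jd_k\theta),\qquad N_k=d_k^{\,k},$$
with the Rudin–Shapiro signs, so that $\|g_k\|_W=1$ and $\|g_k\|_\infty\le5N_k^{-1/2}$. Let $f_k=2+\sum_{i<k}\epsilon_ig_i$, and choose a trigonometric polynomial $r_k$ with $\|1/f_k-r_k\|_W\le\epsilon_k$. Choose $d_k\ge2^{k^3}$ to be a multiple of the preceding $d_i$, with $d_k/4$ larger than the degrees of $f_k$ and $r_k$.

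For $\alpha<1/2$, Bernstein's inequality bounds the $\operatorname{Lip}\alpha$ seminorm of $g_k$ by $10(N_kd_k)^\alpha N_k^{-1/2}$. This is bounded in $k$, so $f\in\operatorname{Lip}\alpha$. Moreover
$$\|f\|_W\le3,\quad\|1/f\|_W\le1,\quad\epsilon_k\le\|f-f_k\|_W\le2\epsilon_k,\quad\|1/f-r_k\|_W\le3\epsilon_k .$$

For a row $y\in\ell^1$, let $\mu_k(y)=\sum_{|j|>d_k/4}|y_j|$. The columns of $\Gamma(f_k)$ with these indices vanish, so
$$\mu_k(yK)\le2\epsilon_k\|y\|_1. \tag{11}$$
The row $yL(1/f)$ has $\ell^1$-norm at least $\|y\|_1/3$. Truncating $y$ and replacing $1/f$ by $r_k$ changes it by at most $\mu_k(y)+3\epsilon_k\|y\|_1$, and produces a row $y'$ supported in $|j|<d_k/2$.

For such $j$, row $j$ of $\Gamma(f-f_k)$ has norm $\frac12\|f-f_k\|_W$. It is supported on indices $l\equiv j\pmod{d_k}$ with $|l|>d_k/2$. These supports are disjoint, and they avoid the nonzero columns of $\Gamma(f_k)$. It follows that
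$$\|yK\|_1\ge\frac{\epsilon_k}{12}\|y\|_1\qquad\text{if}\quad\mu_k(y)+3\epsilon_k\|y\|_1\le\frac{\|y\|_1}{18}. \tag{12}$$

Let $k$ be large and let $y$ be the indicator of $|j|\le d_k/4$. By (11) and $\epsilon_{k+1}/\epsilon_k\to0$, we can apply (12) to $y,yK,yK^2,\dots$ with the indices $k,k+1,k+2,\dots$ in turn. For fixed $m$ this gives
$$\frac{\|yK^m\|_1}{\|y\|_2}\ge\Bigl(\frac{\epsilon_{k+m}}{12}\Bigr)^m\sqrt{d_k/4}\longrightarrow\infty\qquad(k\to\infty).$$
So $K^m$ is not bounded from $\ell^\infty$ to $\ell^2$, and (3) fails.

Finally, Lemma 1 and $\|e_0\|_2\le\sqrt n\|e_0\|_\infty$ give $q_n(\tau)=o(\log n)$ for every positive continuous $f$. Membership in $W$ does not improve this bound.

**Theorem 5** *For every positive sequence $\gamma_n\to0$ there are a positive $f\in W$ and a $\tau\in(0,1)$ such that $q_n(\tau)\ge\gamma_n\log n$ for infinitely many $n$.*

**Proof:** With $f_*$ as in Example 2, let
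$$f=f_*+\sum_{k\ge1}4^{-k}\sin N_k\theta,$$
where $N_1\ge3$ and $N_{k+1}\ge2N_k$ are chosen inductively. For any choice, $2/3\le f\le52/3$ and $\rho(f)\ge4/3$. We use the upper bound $26$ in place of $\kappa$, also in the definition of $\mathcal P_q$.

Let $f_k$ be the part of $f$ preceding the $k$-th sine. Put $n=2N_k$ and $Q=\lceil\gamma_n\log n\rceil$. In the original ordering of the indices,
$$C_n(f)=C_n(f_k),\qquad A_n(f)=A_n(f_k)+4^{-k}A_n(\sin N_k\theta).$$
For $e^{iN_k\theta}=i$, the vectors $x^\theta=(e^{-ij\theta})_{j=0}^{n-1}$ are mutually orthogonal eigenvectors of $A_n(\sin N_k\theta)$ with eigenvalue $1/2$. Since $f_k$ is a trigonometric polynomial, both $A_n(f_k)x^\theta$ and $C_n(f_k)x^\theta$ are within a bounded $\ell^2$-distance of $f_k(\theta)x^\theta$. Hence
$$\|(K_n-t_\theta)x^\theta\|_2\le c_k,\qquad t_\theta=-\frac{4^{-k}}{2f_k(\theta)},$$
where $c_k$ does not depend on $N_k$.

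As $\theta$ runs over the circle, $t_\theta$ covers an interval in $[-1,1]$ of length at least $4^{-k}/5$. For large $N_k$ we can thus choose $Q+1$ admissible angles whose values $t_\theta$ are at least $h=4^{-k}/(10Q)$ apart. The $Q$-th divided difference of a monic polynomial of degree $Q$ is one, so such a polynomial has modulus at least $Q!(h/2)^Q$ at one of these points. Applying this to a multiple of $t^{Q-q}P(t)$, we get
$$\max_\theta|P(t_\theta)|\ge(c\,4^{-k})^Q\qquad(P\in\mathcal P_q,\ q\le Q),$$
with an absolute constant $c>0$.

Let $y$ be the average of the chosen $x^\theta$. Since $|P'|\le Q\kappa^{2Q}$ on $T$,
$$\|P(K_n)y\|_2\ge\frac{\sqrt n\,(c\,4^{-k})^Q}{Q+1}-c_kQ\kappa^{2Q+1}.$$
As $Q=o(\log n)$, we can fix $N_k$ so large that the right side exceeds $n^{1/3}$. This defines $f$.

For large $k$, Lemma 3(a) gives an eigenvalue $t^*$ of $K_n$ with $|t^*|\ge1.3$. Let $x$ be an eigenvector for it with $\|x\|_2=1$. Take $e_0=y\pm x$, with the sign for which the $A_n$-orthogonal component of $e_0$ along $x$ has norm at least $\|x\|_A$. Then $\|e_0\|_\infty\le2$, and $\|e_q\|_2\ge n^{1/4}$ for $1\le q\le Q$.

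By Lemma 4(b) with $\beta=1/10$, all Ritz values at these steps lie in $(-0.1,0.1)$ when $k$ is large. So the polynomial in (1) has $|P(t^*)|\ge1$. Lemma 4(a) now gives
$$c\|e_q\|_\infty\ge\|\Phi_ne_q\|_A\ge\|x\|_A\ge\sqrt{2/3}\qquad(1\le q\le Q),$$
where $c$ depends only on $f$. Hence $q_n(\tau)>Q$ for a fixed small $\tau$ and all large $k$. □

## References

[1] V. Adamjan, D. Arov and M. Krein, *Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem*, Math. USSR Sb., 15 (1971), 31–73.

[2] G. Baxter, *A norm inequality for a "finite-section" Wiener–Hopf equation*, Illinois J. Math., 7 (1963), 97–103.

[3] R. Chan, *Circulant preconditioners for Hermitian Toeplitz systems*, SIAM J. Matrix Anal. Appl., 10 (1989), 542–550.

[4] R. Chan and G. Strang, *Toeplitz equations by conjugate gradients with circulant preconditioner*, SIAM J. Sci. Statist. Comput., 10 (1989), 104–119.

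[5] R. Chan and M. Yeung, *Circulant preconditioners for Toeplitz matrices with positive continuous generating functions*, Math. Comp., 58 (1992), 233–240.

[6] R. Chan and M. Yeung, *Jackson's theorem and circulant preconditioned Toeplitz systems*, J. Approx. Theory, 70 (1992), 191–205.

[7] R. Chan, A. Yip and M. Ng, *The best circulant preconditioners for Hermitian Toeplitz systems*, SIAM J. Numer. Anal., 38 (2000), 876–896.

[8] T. Chan, *An optimal circulant preconditioner for Toeplitz systems*, SIAM J. Sci. Statist. Comput., 9 (1988), 766–771.

[9] C. Kelley and Z. Xue, *GMRES and integral operators*, SIAM J. Sci. Comput., 17 (1996), 217–226.

[10] O. Nevanlinna, *Convergence of Iterations for Linear Equations*, Birkhäuser, Basel, 1993.

[11] V. Peller, *Hankel Operators and Their Applications*, Springer, New York, 2003.

[12] Y. Saad, *Iterative Methods for Sparse Linear Systems*, 2nd ed., SIAM, Philadelphia, 2003.

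[13] G. Strang, *A proposal for Toeplitz matrix calculations*, Stud. Appl. Math., 74 (1986), 171–176.

[14] M. Yeung and R. Chan, *Circulant preconditioners for Toeplitz matrices with piecewise continuous generating functions*, Math. Comp., 61 (1993), 701–718.

[15] A. Zygmund, *Trigonometric Series*, Vol. I, 2nd ed., Cambridge University Press, 1959.
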